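\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Minkowski averages of random polytopes and the expected convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a centered log-concave measure on $\R^d$, we show that the Minkowski average of $N$ independent convex hulls of $n$ random points approximates the expected convex hull with mean relative error at most $\varepsilon<1/2$ as soon as
\[
N\geq Cd\left(\frac{\log\varepsilon^{-1}}{\varepsilon\log n}+\frac{\log(2+\log n)}{(\varepsilon\log n)^2}\right).
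\]
For small $\varepsilon$ this condition is necessary, up to the value of $C$, for the Gaussian measure in each dimension $d\geq2$, and for every centered log-concave measure when $d\geq C\log n$.
\end{abstract}

\section{Introduction}

Fix $d\in\mathbb{N}$ and a probability measure $\mu$ on $\R^d$ that has a log-concave density and barycenter $0$. For $n\geq2$, let $P_n$ be the convex hull of $n$ independent points $X_1,\dots,X_n$ with law $\mu$. Its expectation $\E P_n$ is the convex body whose support function is
\[
h(\theta)=\E\max_{1\leq i\leq n}\langle\theta,X_i\rangle .
\]
Two different laws of large numbers lead to this body. If $P_n^{(1)},P_n^{(2)},\dots$ are independent copies of $P_n$, then by the theorem of Artstein and Vitale \cite{AV} the Minkowski average
\[
Q_{n,N}=\frac1N\left(P_n^{(1)}+\dots+P_n^{(N)}\right)
\]
converges almost surely to $\E P_n$ as $N\to\infty$. On the other hand, no averaging is needed when $n$ is large. Improving the multivariate Gnedenko law of \cite{Fr}, Fresen and Vitale \cite{FV} showed that
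\begin{equation}\label{sandwich}
(1-\varepsilon)\E P_n\subseteq Q_{n,N}\subseteq(1+\varepsilon)\E P_n
\end{equation}
holds with high probability for $N=1$, provided $\log n\geq7d\varepsilon^{-1}\log\varepsilon^{-1}$.

We ask how the two laws combine. If $n$ is too small for a single polytope to concentrate, how many polytopes have to be averaged to obtain (\ref{sandwich})?

The closest earlier work concerns the ends of this range. For $n=2$ the average is a random zonotope, and the number of summands required is proportional to $d$, see \cite{BLM,GM,ALPT}. For $N=1$ and Gaussian $\mu$, the problem is a one-sided form of the randomized Dvoretzky theorem in $\ell_\infty^n$, where the dependence on $\varepsilon$ was found by Schechtman \cite{Sch} and Tikhomirov \cite{Ti}. For averages of rotations of a fixed body, Milman and Schechtman \cite{MS} found the number of summands that gives a ball up to a constant factor. Their result suggests the threshold $N\approx d/\log n$ here. Isomorphic estimates for one log-concave polytope are in \cite{DGT}, and other random sets related to both polytopes and zonotopes are studied in \cite{AP,MT}.

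The answer, for all $n\geq2$, is the formula in the abstract. Its first term extends the condition of \cite{FV}, with $d/N$ in place of $d$. Its second term dominates when $\varepsilon<1/\log n$, and the iterated logarithm in it cannot be removed. We also find the errors in the two inclusions of (\ref{sandwich}) separately. They have the same order when $N$ exceeds $d\log\log n$, and different orders when $N$ is much smaller. In the range $C\log n\leq d\leq N\log n$, the order of each error does not depend on $\mu$ at all.

This last fact is the main difficulty. For an arbitrary log-concave measure we have to produce $(\log n)^{cd}$ half-spaces of mass about $1/n$ whose pairwise intersections have much smaller mass. We obtain them from a volume estimate for exponential tilts of $\mu$. It uses a change of variables due to Klartag \cite{Kl}, see also \cite{KM}, together with the solution of the slicing problem \cite{KL}.

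\section{Main results}

In all statements $\mu$ is as above, $n\geq2$, $N\geq1$, and $c,C>0$ are universal constants. The outer and inner errors are
\[
\Delta_+=\sup_{\theta\neq0}\left(\frac{h_{Q_{n,N}}(\theta)}{h(\theta)}-1\right)_+,\qquad
\Delta_-=\sup_{\theta\neq0}\left(1-\frac{h_{Q_{n,N}}(\theta)}{h(\theta)}\right)_+,
\]
where $h_K$ is the support function of $K$. For $0<\varepsilon<1$, (\ref{sandwich}) says that $\Delta_+,\Delta_-\leq\varepsilon$. We write
\[
L=\log n,\qquad \ell=\log(2+L),\qquad D(k)=\sqrt{k\ell}+k\log\left(2+\frac Lk\right).
\]

\begin{theorem}\label{upper}
If $d\leq p\leq N\log n$, then
\[
(\E\Delta_+^p)^{1/p}\leq C\,\frac{D(p/N)}{\log n},\qquad
(\E\Delta_-^p)^{1/p}\leq C\,\frac{\log(1+D(p/N))}{\log n}.
\]
\end{theorem}

\begin{theorem}\label{lower}
Let $2\leq d\leq N\log n$. Suppose either that $\mu$ is Gaussian or that $d\geq C\log n$. Then
\[
\E\Delta_+\geq c\,\frac{D(d/N)}{\log n},\qquad
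\E\Delta_-\geq c\,\frac{\log(1+D(d/N))}{\log n}.
\]
\end{theorem}

These bounds match those of Theorem \ref{upper} with $p=d$. For example, under the assumptions of Theorem \ref{lower}, both mean errors have order $\sqrt{d\ell/N}/\log n$ when $N\geq d\ell$. For $N=d$ and large $n$ their orders are $\log\log n/\log n$ and $\log\log\log n/\log n$ respectively. Some assumption on $\mu$ or $d$ is needed, since for the uniform measure on a fixed convex body the errors decay like a power of $n$.

\begin{corollary}\label{size}
For $0<\varepsilon<1/2$ put
\[
\Psi=\frac{\log\varepsilon^{-1}}{\varepsilon\log n}+\frac{\log(2+\log n)}{(\varepsilon\log n)^2}.
\]
If $N\geq Cd\Psi$, then $\E\max(\Delta_+,\Delta_-)\leq\varepsilon$, and (\ref{sandwich}) holds with probability at least $1-2\exp(-N/(C\Psi))$. Conversely, suppose that $\mu$ is Gaussian and $d\geq2$, or that $d\geq C\log n$. If $\E\Delta_+\leq\varepsilon\leq c$, then $N\geq cd\Psi$.
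\end{corollary}

The next result describes the outer inclusion when $N\log n\leq d$. We prove its upper bound only for symmetric measures.

\begin{theorem}\label{few}
Let $d\geq\max(2,N\log n)$, and let $\lambda$ be the least number such that $Q_{n,N}\subseteq\lambda\E P_n$. With probability at least $1-e^{-d}$,
\[
\lambda\geq c\sqrt{\frac d{N\log n}}.
\]
If $\mu$ is symmetric, then also $\E\lambda\leq C\sqrt{d/(N\log n)}$.
\end{theorem}

\section{Notation}

The values of $c,C$ may change from line to line. We write $\|Y\|_r=(\E|Y|^r)^{1/r}$, and $X$ is a vector with law $\mu$. The errors $\Delta_\pm$ are invariant under invertible linear maps, so we assume that $\mu$ is isotropic, that is, centered with identity covariance.

For $\theta\neq0$ let $M_\theta=\max_{i\leq n}\langle\theta,X_i\rangle$. For $a>0$ define the number $q_\theta(a)$ and the half-space $H_\theta(a)$ by
\[
H_\theta(a)=\{x:\langle\theta,x\rangle>q_\theta(a)\},\qquad \mu(H_\theta(a))=e^{-a}.
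\]
Tails of log-concave variables are log-concave, so $q_\theta$ is concave and strictly increasing. Its right derivative is denoted by $q_\theta'$. Both are positively homogeneous in $\theta$. We have $\langle\theta,X\rangle=q_\theta(\mathcal E)$ with $\mathcal E$ standard exponential, and $q_\theta(1)\geq0$ by Jensen's inequality.

For a probability measure $\nu$ with a log-concave density, let $\Lambda_\nu(v)=\log\int e^{\langle v,x\rangle}d\nu(x)$, and let $\Lambda_\nu^*$ be its Legendre transform. For $v$ in the interior of $\{\Lambda_\nu<\infty\}$, the tilt $\nu_v$ has density $e^{\langle v,x\rangle-\Lambda_\nu(v)}$ with respect to $\nu$. Its covariance is $\nabla^2\Lambda_\nu(v)$, and its relative entropy with respect to $\nu$ is
\[
I_\nu(v)=\langle v,\nabla\Lambda_\nu(v)\rangle-\Lambda_\nu(v)=\Lambda_\nu^*(\nabla\Lambda_\nu(v)).
\]
Elsewhere we put $I_\nu=\infty$. If $\eta>0$ and $\Lambda_\nu((1+\eta)v)<\infty$, convexity gives
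\begin{equation}\label{entropy}
I_\nu(v)\leq\eta^{-1}\big(\Lambda_\nu((1+\eta)v)-(1+\eta)\Lambda_\nu(v)\big).
\end{equation}
We omit the subscript when $\nu=\mu$. The centroid body $Z_r(\nu)$ has support function $(\int|\langle\theta,x\rangle|^rd\nu)^{1/r}$.

We use the following known facts; see \cite{BGVV} for background.

\begin{itemize}
\item[(F1)] A real log-concave variable $Y$ satisfies $\|Y\|_r\leq Cr\E|Y|$ for $r\geq1$, and lies on each side of its mean with probability at least $1/e$.

\item[(F2)] The density of an isotropic log-concave measure $\nu$ on $\R^d$ is at most $C^d$ \cite{KL}. For $2\leq r\leq d$ one has $\vol(Z_r(\nu))\leq(Cr/d)^{d/2}$ \cite{Pa}. By the Bourgain--Milman inequality \cite{BM}, the polar body therefore satisfies $\vol(Z_r(\nu)^\circ)\geq(c/(rd))^{d/2}$.

\item[(F3)] For each $a$ in a finite set $F$, let $Y_{a,1},\dots,Y_{a,N}$ be i.i.d.\ and centered, with $\|Y_{a,1}\|_r\leq Br$ for all $r\geq1$. If $p\geq1$ and $s\geq\max(p,\log|F|)$, then Bernstein's inequality and the union bound give
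\[
\Big\|\max_{a\in F}\Big|\frac1N\sum_{j=1}^NY_{a,j}\Big|\Big\|_p\leq CB\left(\sqrt{\frac sN}+\frac sN\right).
\]
\end{itemize}

Finally, $k\log(2+L/k)$ is increasing in $k$. It lies between $k\ell$ and $k\ell+\sqrt k$ if $k\leq1$, and between $\max(\ell,k\log2)$ and $k\ell$ if $k\geq1$. Hence for $0<k\leq L$,
\begin{equation}\label{Dfacts}
\begin{aligned}
D(k)&\leq C\min(L,\sqrt{k\ell}+k\ell),\\
D(k)&\leq Ck\log(2+L/k)\quad\text{if }k\ell\geq1.
\end{aligned}
\end{equation}

\section{Proofs}

We begin with a moment version of Lemma 4 in \cite{FV}, based on the same convexity argument.

\begin{lemma}\label{oned}
Fix $\theta\neq0$ and write $h=h(\theta)$, $M=M_\theta$, $q=q_\theta$ and $\sigma=\E|\langle\theta,X\rangle|$. The following hold for all $r\geq1$ and $x\geq0$.
\begin{itemize}
\item[(i)] $h\geq\sigma/2$ and $\|\max_{i\leq n}|\langle\theta,X_i\rangle|\|_r\leq CLr\sigma$.
\item[(ii)] $\|M/h-1\|_r\leq Cr/L$ and $q(L+x)\leq h(1+C(1+x)/L)$.
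\item[(iii)] There is a function $W\geq1$ of the sample, not depending on $r$, such that $\|W\|_r\leq Cr$ and
\[
1-M/h\leq C(1+\log W)/L+CW/n.
\]
\item[(iv)] If $L\geq4$, then $0\leq h-q(L)\leq Ch/L$, and $q'(a)\leq4h/L$ for $a\geq L/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $Y_i=\langle\theta,X_i\rangle$. Then $h\geq\frac12\E|Y_1-Y_2|\geq\sigma/2$. With $s=\max(r,L)$ we have $\|\max_i|Y_i|\|_r\leq n^{1/s}\|Y_1\|_s$, and (i) follows from (F1). If $L<4$, then (ii) and (iii) follow from (i) and (F1), with $W=1+|M|/h$.

Let $L\geq4$. The variable $M$ is log-concave, because its density is $nF^{n-1}f$, where $f$ and $F$ are the density and distribution function of $Y_1$. Since $\PP\{M\leq q(L)\}=(1-1/n)^n<1/e$, (F1) gives $q(L)\leq h$. By concavity and $q(1)\geq0$, for $a\geq L/2$,
\[
q'(a)\leq\frac{q(L/2)}{L/2-1}\leq\frac{4h}L.
\]
This also gives the bound on $q(L+x)$.

Write $M=q(\tau)$, where $\tau$ is the maximum of $n$ independent standard exponentials, and put $M_-=\max(-M,0)$. Then
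\begin{equation}\label{pointwise}
|M-q(L)|\leq\frac{4h}L|\tau-L|+M_-.
\end{equation}
For $\tau\geq L/2$ this follows from the bound on $q'$. For $\tau<L/2$ it follows from $0\leq q(L)-M\leq h+M_-$.

For $t>0$ we have $\PP\{\tau-L>t\}\leq e^{-t}$ and $\PP\{e^{L-\tau}>t\}\leq e^{-t}$. The two parts of (F1) give $\PP\{Y_1<-t\}\leq e^{-ct/\sigma}$, so $\PP\{M_->t\}\leq e^{-cnt/\sigma}$. Thus $W=\max(1,e^{L-\tau},nM_-/h)$ satisfies $\|W\|_r\leq Cr$, and (\ref{pointwise}) gives $\|M-q(L)\|_r\leq Crh/L$. This completes (ii) and (iv). Since $M<q(L)$ only when $\tau<L$, (\ref{pointwise}) also gives $q(L)-M\leq(4h/L)\log W+hW/n$, and (iii) follows.
\end{proof}

The next lemma compares $\Lambda^*$ with quantiles and with the density. For earlier comparisons of these two kinds see \cite{BC} and \cite{GT}.

\begin{lemma}\label{cramer}
Let $a>0$ and $0<\beta,\delta<1$.
\begin{itemize}
\item[(i)] If $q_\theta'(a)=\beta$, then $q_\theta(a)-a\leq\Lambda(\theta)\leq q_\theta(a)-\beta a-\log(1-\beta)$.
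\item[(ii)] If $\Lambda^*(y)\leq\beta a+\log(1-\beta)$, then $\langle\theta,y\rangle\leq q_\theta(a)$ for every $\theta\neq0$.
\item[(iii)] If $\nu$ is centered and has a log-concave density on $\R^d$, then
\[
\int\exp\Lambda_\nu^*((1-\delta)x)\,d\nu(x)\leq\delta^{-2d}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The lower bound in (i) is Markov's inequality. The upper bound follows from $q_\theta(\mathcal E)\leq q_\theta(a)+\beta(\mathcal E-a)$. For (ii), rescale $\theta$ so that $q_\theta'(a)=\beta$ and use $\langle\theta,y\rangle\leq\Lambda(\theta)+\Lambda^*(y)$.

For (iii), let $f$ be the density of $\nu$ and suppose $f(x)>0$. Substituting $(1-\delta)x+\delta z$ for the variable of integration and using log-concavity,
\[
e^{\Lambda_\nu(v)}\geq\delta^de^{(1-\delta)\langle v,x\rangle}f(x)^{1-\delta}\int e^{\delta\langle v,z\rangle}f(z)^{\delta-1}d\nu(z).
\]
The integrand is convex in $z$, so the integral is at least $f(0)^{\delta-1}$. Therefore
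\[
\exp\Lambda_\nu^*((1-\delta)x)\leq\delta^{-d}\big(f(0)/f(x)\big)^{1-\delta}.
\]
Now integrate against $\nu$ and use $f(0)^{1-\delta}f(x)^\delta\leq f(\delta x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $k=p/N\leq L$ and $\xi_\theta=M_\theta/h(\theta)-1$. A bar denotes the average over the $N$ copies, so that $\Delta_\pm=\sup_\theta(\pm\bar\xi_\theta)_+$.

Let $\Sigma$ be the unit sphere of the norm $\E|\langle\theta,X\rangle|$. If $\theta,\theta'\in\Sigma$ are at distance at most $\delta$ in this norm, then the identity
\[
\xi_\theta-\xi_{\theta'}=\frac{M_\theta-M_{\theta'}}{h(\theta)}+\frac{M_{\theta'}}{h(\theta')}\cdot\frac{h(\theta')-h(\theta)}{h(\theta)}
\]
and Lemma \ref{oned}(i),(ii) give $\|\xi_\theta-\xi_{\theta'}\|_r\leq CrL\delta$. For $i\geq0$ let $\mathcal N_i\subseteq\Sigma$ be a net of mesh $2^{-i}(2+L)^{-4}$ with $\log|\mathcal N_i|\leq Cd(\ell+i)$, and let $\pi_i\theta\in\mathcal N_i$ be a point nearest to $\theta$. Apply (F3) to the increments $\xi_{\pi_{i+1}\theta}-\xi_{\pi_i\theta}$, with $s=Cp(\ell+i)$, and sum over $i$. We obtain
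\begin{equation}\label{links}
\Big\|\sup_{\theta\in\Sigma}|\bar\xi_\theta-\bar\xi_{\pi_0\theta}|\Big\|_p\leq C(2+L)^{-3}(\sqrt{k\ell}+k\ell).
\end{equation}
Applying (F3) on $\mathcal N_0$ as well, with $B=C/L$, gives
\[
\|\Delta_\pm\|_p\leq C(\sqrt{k\ell}+k\ell)/L.
\]
This proves the outer estimate when $k\leq1$ and the inner estimate when $k\ell\leq1$.

\emph{The inner error for $k\ell>1$.} Let $W_\theta$ be as in Lemma \ref{oned}(iii), and put $W^*=\max_{\theta\in\mathcal N_0}\bar W_\theta$. By (F3), $\|W^*\|_p\leq Ck\ell$. The inequality $\log w\leq\log t+w/t$, with $t=\|W^*\|_p$, gives $\|\log W^*\|_p\leq1+\log(Ck\ell)$. By concavity of the logarithm,
\[
\max_{\theta\in\mathcal N_0}(-\bar\xi_\theta)\leq C(1+\log W^*)/L+CW^*/n.
\]
Since $k\leq L$, both $k\ell/n$ and the right side of (\ref{links}) are at most $C/L$. Hence $\|\Delta_-\|_p\leq C\log(1+k\ell)/L$, which suffices because $k\ell\leq D(k)^2$.

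\emph{The outer error for $k>1$.} The set $Q_{n,N}$ is the convex hull of the $n^N$ averages $y$ obtained by choosing one sample point from each copy. For each choice, $Ny$ is centered and log-concave, with logarithmic Laplace transform $N\Lambda$. Let $\delta=k/(2L)$ and $U=\max_y\Lambda^*((1-\delta)y)$. Lemma \ref{cramer}(iii) gives $\E e^{NU}\leq e^{NL}\delta^{-2d}$. Consequently $V=(U-L)_+$ satisfies
\[
\PP\{V>2k\log\delta^{-1}+t\}\leq e^{-Nt},\qquad \|V\|_p\leq2k\log\delta^{-1}+k.
\]
Use Lemma \ref{cramer}(ii) with $\beta=1-1/(2+L)$ and
\[
a=(L+V+\ell)/\beta\leq L+1+2(V+\ell).
\]
Together with Lemma \ref{oned}(ii), it shows that for all $\theta\neq0$,
\[
(1-\delta)h_{Q_{n,N}}(\theta)\leq q_\theta(a)\leq h(\theta)\big(1+C(V+\ell)/L\big).
\]
Thus $\Delta_+\leq C(k+V+\ell)/L$. Since $\ell\leq k\log(2+L/k)$, the proof is complete.
\end{proof}

We turn to the lower bounds. The proof of the next lemma follows the method of \cite{Kl,KM}.

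\begin{lemma}\label{tilts}
Let $\nu$ be a probability measure with a log-concave density on $\R^d$. If $I_\nu(v)\leq d$, then $\det\Cov(\nu_v)\geq c^d\det\Cov(\nu)$. Moreover, for $2\leq r\leq d$,
\[
\vol\{v:I_\nu(v)\leq r\}\leq(Cr/d)^{d/2}(\det\Cov(\nu))^{-1/2}.
\]
\end{lemma}

\begin{proof}
After an affine map we may assume that $\nu$ is isotropic, with density $f$. If $I_\nu(v)\leq d$, the differential entropy of $\nu_v$ is $-I_\nu(v)-\int\log f\,d\nu_v\geq-Cd$, by (F2). Gaussian measures maximize entropy for a given covariance, so $\det\Cov(\nu_v)\geq c^d$.

It follows that the injective map $\nabla\Lambda_\nu$ has Jacobian at least $c^d$ on $\{I_\nu\leq r\}$. It sends this set into $\{\Lambda_\nu^*\leq r\}$. Apply Lemma \ref{cramer}(ii) to $\nu$, with $\beta=1/2$ and $a=3r$, and bound the quantile by Markov's inequality. This gives $\{\Lambda_\nu^*\leq r\}\subseteq e^3Z_r(\nu)$, and (F2) finishes the proof.
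\end{proof}

\begin{lemma}\label{directions}
There are universal constants $c_1,C_1,A>0$ with the following property. Let $\sqrt L\leq r\leq c_1L$, and suppose that $\mu$ is Gaussian and $d\geq2$, or that $d\geq C_1L$. Then there is a finite set $T\subset\R^d\setminus\{0\}$ with $|T|\geq(L/r)^{d/8}$ such that
\begin{align}
q_\theta'(2L)&\geq\frac{h(\theta)}{AL}&&\text{for all }\theta\in T,\label{good}\\
\mu\big(H_\theta(L-\ell)\cap H_{\theta'}(L-\ell)\big)&\leq\frac{e^{-r}}n&&\text{for distinct }\theta,\theta'\in T.\label{overlap}
\end{align}
\end{lemma}

\begin{proof}
Since $L\geq c_1^{-2}$, taking $c_1$ small makes $L$ large. In particular $\ell\leq r$, and $a=L-\ell$ is at least $L/2$.

\emph{The Gaussian case.} A spherical cap of height $\eta\leq1/2$ has normalized measure at most $(2\eta)^{(d-1)/2}$. Taking a maximal separated set, we find for $d\geq2$ a set $T\subset S^{d-1}$ with
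\begin{equation}\label{packing}
|T|\geq(2\eta)^{-d/4},\qquad\langle\theta,\theta'\rangle\leq1-\eta\quad\text{for distinct }\theta,\theta'\in T.
\end{equation}
Choose $\eta=8r/L$. Then $T$ is large enough if $c_1\leq2^{-8}$. Inequality (\ref{good}) holds because $h(\theta)\leq\sqrt{2L}$ and $q_\theta'(2L)\geq c/\sqrt L$. Let $\bar\Phi$ be the standard Gaussian tail and $t=q_\theta(a)$, so that $t^2\geq L$. The intersection in (\ref{overlap}) lies in $\{x:\langle\theta+\theta',x\rangle>2t\}$, and its measure is at most
\[
\bar\Phi\big(t/\sqrt{1-\eta/2}\big)\leq\bar\Phi(t)e^{-t^2\eta/4}\leq e^{-a-2r}\leq e^{-L-r}.
\]

\emph{The general case.} Call $\theta$ good if it satisfies (\ref{good}). The good vectors form a cone. We first show that they fill at least half of $K=\{h\leq L/8\}$. Since $h(\theta)\leq e\|\langle\theta,X\rangle\|_L$, (F2) gives
\[
\vol(K)\geq(cL/d)^{d/2}.
\]
If $\theta\in K$ is not good, then $q_{A\theta}'(2L)<1/8$. Also $q_\theta(2L)\leq5h(\theta)$ by Lemma \ref{oned}(iv). Lemma \ref{cramer}(i) now gives $\Lambda(A\theta)\leq5AL/8+1\leq AL$. As $\Lambda\geq0$, (\ref{entropy}) yields $I(A\theta/2)\leq AL$. By Lemma \ref{tilts}, if $d\geq AL$ the set of such $\theta$ has volume at most
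\[
(2/A)^d(CAL/d)^{d/2}.
\]
Fix $A\geq4$ so large that this is at most $\vol(K)/2$, and put $C_1=A$.

Next let $\eta=r/L$ and
\[
\Omega=\{\theta\text{ good}:1-2\eta\leq q_\theta'(a)\leq1-\eta\}.
\]
By Lemma \ref{oned}(iv), $q_\theta'(a)\leq1/2$ on $K$. Integration in polar coordinates therefore gives
\begin{equation}\label{omega}
\vol(\Omega)\geq\eta\,\vol\{\theta\text{ good}:q_\theta'(a)\leq1-\eta\}\geq\frac\eta2\vol(K)\geq(cL/d)^{d/2},
\end{equation}
where we used $\eta\geq L^{-1/2}\geq e^{-d}$.

If $\theta\in\Omega$ and $v$ is $\theta$ or $(1+\eta)\theta$, then $1-2\eta\leq q_v'(a)\leq1-\eta^2$. Since $\log\eta^{-2}\leq\log L\leq r$, Lemma \ref{cramer}(i) gives
\begin{equation}\label{chernoff}
q_v(a)-a\leq\Lambda(v)\leq q_v(a)-a+3r.
\end{equation}
By (\ref{entropy}), $I(\theta)\leq a+3r/\eta\leq4L\leq d$. Thus Lemma \ref{tilts} shows that $\det\Cov(\mu_\theta)\geq c^d$ for $\theta\in\Omega$.

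For $\theta,\theta'\in\Omega$ define
\[
J(\theta,\theta')=\Lambda(\theta)+\Lambda(\theta')-2\Lambda\Big(\frac{\theta+\theta'}2\Big).
\]
Inequality (\ref{entropy}) for $\nu=\mu_\theta$, with its parameter equal to $1$, reads
\[
I_{\mu_\theta}\big((\theta'-\theta)/2\big)\leq J(\theta,\theta').
\]
Applying Lemma \ref{tilts} to $\mu_\theta$, we get for each $\theta\in\Omega$
\[
\vol\{\theta'\in\Omega:J(\theta,\theta')<10r\}\leq(Cr/d)^{d/2}.
\]
In view of (\ref{omega}), we can choose points of $\Omega$ one at a time to form a set $T$ with $J\geq10r$ on distinct pairs and $|T|\geq(cL/r)^{d/2}$. This is at least $(L/r)^{d/8}$ if $c_1$ is small. Finally, for distinct $\theta,\theta'\in T$, Markov's inequality and (\ref{chernoff}) give
\begin{align*}
\log\mu\big(H_\theta(a)\cap H_{\theta'}(a)\big)&\leq\Lambda\Big(\frac{\theta+\theta'}2\Big)-\frac{q_\theta(a)+q_{\theta'}(a)}2\\
&\leq-a+3r-\tfrac12J(\theta,\theta')\leq-L-r,
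\end{align*}
which is (\ref{overlap}).
\end{proof}

The last lemma transfers a lower bound for one process to a sum of independent processes. It is in the spirit of Talagrand's iteration of Sudakov minoration \cite{Ta}. No symmetry is assumed, which allows us to treat $\Delta_+$ and $\Delta_-$ separately.

\begin{lemma}\label{iteration}
Let $G^1,\dots,G^R$ be independent centered processes indexed by a finite set $T$, with $|T|\geq m^R$ for an even integer $m\geq2$. Suppose that $\E\max_{\theta\in S}G_\theta^j\geq\kappa$ for every $j$ and every $S\subseteq T$ with $|S|=m/2$. Then
\[
\E\max_{\theta\in T}\sum_{j=1}^RG_\theta^j\geq R\kappa/2.
\]
\end{lemma}

\begin{proof}
We use induction, the case $R=0$ being trivial. Take $m$ disjoint subsets of $T$ of size $m^{R-1}$. Let $s_i$ be the maximum of $G^1+\dots+G^{R-1}$ on the $i$th subset, attained at $\theta_i$. Let $\bar s$ be the average of the $s_i$, and let $\rho=\max_is_i-\bar s$. By Markov's inequality applied to the numbers $\bar s+\rho-s_i\geq0$, at least $m/2$ of the $s_i$ are at least $\bar s-\rho$.

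Condition on $G^1,\dots,G^{R-1}$. The conditional expectation of $\max_i(s_i+G^R_{\theta_i})$ is at least $\bar s+\rho$, since $G^R$ is centered. By hypothesis it is also at least $\bar s-\rho+\kappa$. Hence it is at least $\bar s+\kappa/2$, and $\E\bar s\geq(R-1)\kappa/2$ by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $k=d/N$, $D=D(k)$ and $g_\theta=L(M_\theta/h(\theta)-1)$. These variables are centered, and $\E|g_\theta|\leq C$ by Lemma \ref{oned}. If $g^j$ denotes the process belonging to the $j$th copy, then for any finite $T$,
\begin{equation}\label{reduction}
NL\,\E\Delta_\pm\geq\E\max_{\theta\in T}\sum_{j=1}^N(\pm g_\theta^j).
\end{equation}
If $L\geq4$ and $\theta$ satisfies (\ref{good}), then concavity of $q_\theta$ and Lemma \ref{oned}(iv) show that for $0\leq x<L$,
\begin{equation}\label{hit}
\begin{aligned}
g_\theta&\geq x/A-C&&\text{if some $X_i$ lies in }H_\theta(L+x),\\
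g_\theta&\leq-x/A&&\text{if no $X_i$ lies in }H_\theta(L-x).
\end{aligned}
\end{equation}

\emph{Step 1: bounded $D$.} We claim that there is a set $T$ with $\lfloor\log_4|T|\rfloor\geq cd\ell$ such that $\E|g_\theta-g_{\theta'}|\geq c$ for distinct $\theta,\theta'\in T$.

Let $n_0$ be a large universal constant. For $n\geq n_0$, take $T$ from Lemma \ref{directions} with $r=\sqrt L$. Choose a constant $x_0$ for which the first bound in (\ref{hit}) equals $1$. Consider the event that exactly one sample point lies in $H_\theta(L+x_0)$ and none lies in $H_{\theta'}(L)$. On this event $g_\theta-g_{\theta'}\geq1$. By (\ref{overlap}) its probability is at least $(e^{-x_0}-e^{-r})(1-2/n)^{n-1}\geq c$.

For $n<n_0$, take $T$ from (\ref{packing}) with $\eta=2^{-9}$, so that $|T|\geq4^d$. Now $c\leq h\leq C$ on $S^{d-1}$, so $v=\theta/h(\theta)-\theta'/h(\theta')$ has Euclidean length at least $c$. By (F1) and the Paley--Zygmund inequality, $\PP\{\langle v,X\rangle\geq c\}\geq c$. With probability at least $c^{n_0}$ all $n$ points satisfy this inequality, and then $g_\theta-g_{\theta'}\geq cL$. This proves the claim.

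Let $R=\min(N,\lfloor\log_4|T|\rfloor)$. Form $R$ disjoint blocks of $\lfloor N/R\rfloor$ copies, and let $G^i$ be the sum of $\pm g^j$ over the $i$th block. By symmetrization and Khintchine's inequality, for distinct $\theta,\theta'\in T$,
\[
\E\max(G_\theta^i,G_{\theta'}^i)=\tfrac12\E|G_\theta^i-G_{\theta'}^i|\geq c\sqrt{N/R}.
\]
Apply Lemma \ref{iteration} with $m=4$. By Jensen's inequality, the unused copies can only increase the expected maximum. Thus (\ref{reduction}) gives
\[
L\,\E\Delta_\pm\geq c\sqrt{R/N}\geq c\min(1,\sqrt{k\ell}).
\]
By (\ref{Dfacts}), this proves the theorem when $D\leq D_0$, for any fixed constant $D_0$.

\emph{Step 2: large $D$.} Let $D>D_0$, with $D_0$ large. By (\ref{Dfacts}), $L$ is large, $k\ell\geq1$, and $D\leq Ck\log y$, where $y=2+L/k$. Note that $3\leq y\leq L^2$ and $k\log y\leq L\log3$. Put
\[
\gamma=\min(1/16,c_1/2),\qquad r=\max(\sqrt L,\gamma k\log y).
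\]
Then $r\leq c_1L$ and $L/r\geq y^{1/4}$, so Lemma \ref{directions} provides a set $T$ with $|T|\geq y^{d/32}$. Let $m$ be the largest even integer not exceeding $y^{\gamma k/2}$, and let $b=\log m$. Then
\[
m^N\leq|T|,\qquad cD\leq b\leq r/2.
\]
Fix $S\subseteq T$ with $|S|=m/2$.

For the outer error, (\ref{overlap}) and Bonferroni's inequality give
\[
\mu\Big(\bigcup_{\theta\in S}H_\theta(L+b/2)\Big)\geq\frac{e^{b/2}}{2n}-\frac{m^2e^{-r}}{8n}\geq\frac1n.
\]
With probability at least $1-1/e$, some sample point lies in this union. By (\ref{hit}) and $\E|g_\theta|\leq C$,
\begin{equation}\label{kplus}
\E\max_{\theta\in S}g_\theta\geq cb-C\geq cD.
\end{equation}

For the inner error, let $Y$ be the number of $\theta\in S$ for which $H_\theta(L-\frac12\log b)$ contains no sample point. Each of these half-spaces is contained in $H_\theta(L-\ell)$ and has mass $w=\sqrt b/n\leq1/2$. It is empty with probability $\pi=(1-w)^n\geq e^{-2\sqrt b}$. By (\ref{overlap}), two of them are both empty with probability at most
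\[
(1-2w+e^{-r}/n)^n\leq\pi^2(1+4e^{-r}/n)^n\leq2\pi^2.
\]
Since $\E Y=m\pi/2\geq1$, we have $\E Y^2\leq3(\E Y)^2$, and hence $\PP\{Y>0\}\geq1/3$. By (\ref{hit}),
\begin{equation}\label{kminus}
\E\max_{\theta\in S}(-g_\theta)\geq c\log b-C\geq c\log(1+D).
\end{equation}
Now apply Lemma \ref{iteration} with $R=N$ to (\ref{kplus}) and to (\ref{kminus}), and use (\ref{reduction}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{size}]
Let $C_2$ be a large constant and suppose $N\geq C_2d\Psi$. Put $p=N/(C_2\Psi)\geq d$ and $k=p/N$. Then
\[
\frac kL\leq\frac{\varepsilon}{C_2\log\varepsilon^{-1}}\leq1,\qquad\frac{\sqrt{k\ell}}L\leq\frac{\varepsilon}{\sqrt{C_2}},
\]
so $D(k)/L\leq C\varepsilon/\sqrt{C_2}$. For $C_2$ large, Theorem \ref{upper} gives $\|\Delta_\pm\|_p\leq\varepsilon/e$. The bound on the expectation follows, and Markov's inequality gives the probability estimate.

For the converse, observe that $\E\Delta_+$ is nonincreasing in $N$. Indeed, $Q_{n,N+1}$ is the Minkowski average of the $N+1$ averages that omit one copy, and $\Delta_+$ is a convex function of the support function. If $d>NL$, we may therefore replace $N$ by $\lceil d/L\rceil$. Then $L/2\leq d/N\leq L$, and Theorem \ref{lower} bounds $\E\Delta_+$ below by a universal constant. This is impossible for small $\varepsilon$.

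Hence $k=d/N\leq L$, and Theorem \ref{lower} gives $D(k)\leq C\varepsilon L$. The two terms of $D(k)$ yield $k\leq C(\varepsilon L)^2/\ell$ and $k\leq C\varepsilon L/\log\varepsilon^{-1}$, so $k\Psi\leq C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{few}]
Let $Y$ be the average of the first sample points of the $N$ copies. Then $Y\in Q_{n,N}$, and $\sqrt N\,Y$ is isotropic and log-concave. With $r=\max(2,L)\leq d$ we have $\E P_n\subseteq eZ_r(\mu)$. By (F2), for $t>0$,
\[
\PP\{\lambda\leq t\}\leq\PP\{Y\in etZ_r(\mu)\}\leq\big(Ct\sqrt{NL/d}\big)^d,
\]
which gives the first assertion.

For the second we use a theorem of Lata\l a and Nayar \cite{LN}: for any random vector $Y$ in $\R^d$, any nonempty $T\subseteq\R^d$ and $p\geq2$,
\[
\Big\|\sup_{\theta\in T}|\langle\theta,Y\rangle|\Big\|_p\leq C\sqrt{\frac{d+p}p}\,\sup_{\theta\in T}\|\langle\theta,Y\rangle\|_p.
\]
Take $T=\{h\leq1\}$ and $p=\max(2,NL)\leq d$. For $\theta\in T$, Lemma \ref{oned}(ii) gives $\langle\theta,Y\rangle\leq1+C(1+\bar{\mathcal E})/L$, where $\bar{\mathcal E}$ is an average of $N$ independent standard exponentials. By (F3), $\|\bar{\mathcal E}\|_p\leq CL$. If $\mu$ is symmetric, it follows that $\|\langle\theta,Y\rangle\|_p\leq C$. Finally, $Q_{n,N}$ is the convex hull of $n^N\leq e^p$ vectors distributed as $Y$, so
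\[
\E\lambda\leq e\Big\|\sup_{\theta\in T}|\langle\theta,Y\rangle|\Big\|_p\leq C\sqrt{\frac d{NL}},
\]
as required.
\end{proof}

\end{document}
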